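\documentclass[journal, onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,dsfont}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\bN}{\mathbb{N}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sfE}{{\sf E}}
\newcommand{\sfP}{{\sf P}}
\newcommand{\sfQ}{{\sf Q}}
\newcommand{\sfF}{{\sf F}}
\newcommand{\sfG}{{\sf G}}
\newcommand{\sfH}{{\sf H}}
\newcommand{\one}{\mathds{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\allowdisplaybreaks

\title{\huge A Short Proof of the Asymptotic Optimality of\\ Round Robin Active Sequential Change Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
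\maketitle

\begin{abstract}
This paper revisits the quickest detection of a change in several, possibly dependent, data sources of which only a fixed number can be observed at a time. Chaudhuri, Fellouris, and Tajer bounded the asymptotic relative efficiency of the Round Robin CUSUM policy for this problem and gave conditions for its first-order asymptotic optimality. A short, self-contained proof of their theorem is presented. The universal lower bound is obtained from one application of Jensen's inequality and a summation over the change point. It is non-asymptotic and needs no second moment. The upper bound on the delay is obtained from two pathwise inequalities and one elementary estimate for a random walk conditioned to remain in an interval. This estimate also accounts for the information carried by the sampling times, which the original argument leaves out.
\end{abstract}

\section{Introduction}

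When many data sources are monitored for a change, it is often too costly to observe all of them at every time instant. A detection procedure must then decide where to look as well as when to stop. A particularly simple choice is to run a cumulative sum (CUSUM) statistic on one group of sources, and to pass to the next group as soon as the statistic ceases to be positive.

For independent sources observed one at a time, rules of this kind were studied in \cite{Draga96,XMM21}, and second-order asymptotic optimality was shown in \cite{XMM21} when a single source is affected. Policies that learn where to sample are analyzed in \cite{GSL21,VFM24,HGBV26}, and the area is surveyed in \cite{HK26}. Chaudhuri, Fellouris, and Tajer \cite{CFT24} extended the cyclic rule to dependent sources, any number of which may be affected, under the name \textit{Round Robin CUSUM}. Their main result, \cite[Theorem 4.3]{CFT24}, bounds its asymptotic relative efficiency and identifies cases in which it is asymptotically optimal. It combines a universal lower bound, a false alarm guarantee, and an upper bound on the delay, whose proofs take five appendices and fifteen lemmas. We know of no other proof of this result.

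In this paper, we prove the theorem and its three ingredients with four short lemmas. The policy and the delay criterion are unchanged, and the second-moment assumption of \cite{CFT24} is weakened to a first-moment one. The argument differs from the original in three places.

First, the lower bound in \cite{CFT24} follows Lai \cite{Lai98}: one finds a time window in which a false alarm is unlikely, splits according to the size of the likelihood ratio, and applies a maximal inequality. The recent proof in \cite{RR26}, for fully observed data, has the same structure. We replace all three steps by Jensen's inequality for an exponentially discounted delay, summed over the change point. The use of Jensen's inequality together with Wald's identity comes from Wald's bound on the expected sample size of a test \cite{Wald47}, and a related divergence computation under adaptive sampling appears in \cite{GSL21}. Summation over the change point is familiar from exact optimality theory \cite{Mous86,PT10}.

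Second, the upper bound in \cite{CFT24} tracks the probability of stopping at each position of the cycle, through a periodic version of Wald's identity and weighted harmonic means of information numbers. We instead bound, on every path, the sum of all truncated increments from the affected sources, and likewise from the unaffected ones. The truncation is the one in the textbook proof of the elementary renewal theorem. From \cite{CFT24} we keep the observation that the number of rounds has a geometric tail.

Third, at the change point the policy may be sampling unaffected sources, and one must show that its statistic is then small on average. The delay criterion conditions on a history that can reveal how long those sources have been sampled, so the bound has to be uniform in this duration. The original proof does not address this (Remark \ref{rem:age}). We obtain the uniform bound by combining three classical devices: Cram\'er's exponential tilting, cyclic shifts of increments \cite{Spitzer56}, and the confinement of a walk one block at a time.

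The paper is structured as follows. Section \ref{sec:form} recalls the problem, Section \ref{sec:lb} states the lower bound, and Section \ref{sec:rr} describes the policy and derives the main theorem. Section \ref{sec:conc} concludes. The proofs of the three ingredients are in the appendices.

As for notation, we write $\bN:=\{1,2,\dots\}$, $[n]:=\{1,\dots,n\}$, $a\wedge b:=\min\{a,b\}$, and $a^+:=\max\{a,0\}$. The indicator function is $\one$, and $\sfE[Z;B]:=\sfE[Z\one_B]$. We condition only on events of positive probability.

\section{Problem Formulation}\label{sec:form}

\subsection{Multi-channel change-point model}
The setting is that of \cite{CFT24}. The vectors $X_n=(X_n^1,\dots,X_n^K)$, $n\in\bN$, are independent, but their coordinates may be dependent. For an unknown $\nu\in\{0,1,\dots\}$, the distribution of $X_n$ is a known $\sfF$ when $n\le\nu$, and a member $\sfG$ of a family $\cG$ when $n>\nu$. We fix an arbitrary $\sfG\in\cG$ throughout and mostly omit it from the notation. Thus, $\bP_\nu$ and $\bE_\nu$ refer to a change to $\sfG$ at $\nu$, and $\bP_\infty$ and $\bE_\infty$ to no change.

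For $E\subseteq[K]$, let $X_n^E:=(X_n^k)_{k\in E}$, and let $\sfF^E$ and $\sfG^E$ be its distributions before and after the change. The possible post-change distributions of $E$ form the family $\cG^E:=\{\sfP^E:\sfP\in\cG,\ \sfP^E\ne\sfF^E\}$.

\subsection{Sequential change detection with sampling control}
Let $\cK_m$ be the family of subsets of $[K]$ of size $m$. A \textit{sampling rule} $S$ selects at each time $n$ a set $S_n\in\cK_m$ that is $\cF^S_{n-1}$-measurable, where
\begin{align}
\cF_n^S:=\sigma\big(\cF_{n-1}^S,X_n^{S_n}\big),\qquad n\in\bN,
\end{align}
and $\cF_0^S$ contains any auxiliary randomization, independent of the data. A \textit{policy} is a pair $(S,T)$, where $T$ is an $\{\cF^S_n\}$-stopping time with values in $\bN\cup\{\infty\}$.

\subsection{Change detection criteria}
For $\gamma>1$, let $\Delta(\gamma)$ be the class of policies with $\bE_\infty[T]\ge\gamma$. The family of \textit{affected} sets,
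\begin{align}
\cA:=\{E\in\cK_m:\sfG^E\ne\sfF^E\},
\end{align}
is assumed non-empty. The delay is measured by the following variant of Lorden's criterion \cite{Lorden71}:
\begin{align}
D^\sfG(S,T):=\sup_{\nu\ge0}\ \operatorname{esssup}\ \bE_\nu\big[T-\nu\,\big|\,\cF_\nu^S(\sfG),\,T>\nu\big],
\qquad
\cF_\nu^S(\sfG):=\sigma\big(S_t,X_t^{S_t}:t\in[\nu],\ S_t\in\cA\big).
\end{align}
Equivalently,
\begin{align}\label{eq:D}
D^\sfG(S,T)=\sup_{\nu\ge0}\ \sup_{B_0\in\cF_\nu^S(\sfG)}\bE_\nu\big[T-\nu\,\big|\,B_0\cap\{T>\nu\}\big].
\end{align}

\subsection{Distributional assumptions}
For every $E\in\cK_m$, each member of $\cG^E$ is assumed to have the same null sets as $\sfF^E$. We set
\begin{align}
\lambda_n^E:=\log\frac{d\sfG^E}{d\sfF^E}(X_n^E),\qquad
\cI^E:=\bE_0[\lambda_1^E],\qquad
\cI_*:=\max_{E\in\cA}\cI^E>0.
\end{align}
For $E\in\cK_m\setminus\cA$, both $\lambda_n^E$ and $\cI^E$ vanish.

\section{Universal Lower Bound}\label{sec:lb}

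The next theorem contains \cite[Theorem 3.1]{CFT24}, where $\bE_0[(\lambda_1^E)^2]<\infty$ is required for all $E\in\cA$.

\begin{theorem}[Universal lower bound]\label{thm:lb}
If $\cI_*<\infty$, then for every policy $(S,T)$ and every $\epsilon>0$,
\begin{align}\label{eq:lb}
\bE_\infty[T]\le\frac1\epsilon\,\exp\big\{(\cI_*+\epsilon)\,D^\sfG(S,T)\big\}.
\end{align}
In particular, the choice $\epsilon=1/\log\gamma$ gives
\begin{align}
\inf_{(S,T)\in\Delta(\gamma)}D^\sfG(S,T)\ge\frac{\log\gamma-\log\log\gamma}{\cI_*+1/\log\gamma}
=\frac{\log\gamma}{\cI_*}\,(1+o(1))\qquad\text{as }\gamma\to\infty.
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:lb}.
\end{IEEEproof}

\section{The Round Robin CUSUM Policy}\label{sec:rr}

Let $\cU\subseteq\cK_m$ be a non-empty family, whose members are called \textit{units}, such that $\cG^E$ is finite and non-empty for each $E\in\cU$. For a unit $E$, set
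\begin{align}
\sfH^E:=\frac1{|\cG^E|}\sum_{\sfP\in\cG^E}\sfP,\qquad
\xi_n^E:=\log\frac{d\sfH^E}{d\sfF^E}(X_n^E).
\end{align}
Then $\xi_n^E$ is real-valued and $\bE_\infty[e^{\xi_n^E}]=1$.

\subsection{Description of the policy}
Fix a cyclic order of the units, an initial unit $\tilde S_1$, and a threshold $A>0$. Starting from $Y_0:=0$, let
\begin{align}
Y_n:=Y_{n-1}^++\xi_n^{\tilde S_n},\qquad
\tilde S_{n+1}:=\begin{cases}
\tilde S_n&\text{if }Y_n>0,\\
\text{the unit after }\tilde S_n&\text{if }Y_n\le0,
\end{cases}
\end{align}
for all $n\in\bN$. The alarm is raised at $\tilde T:=\inf\{n\in\bN:Y_n\ge A\}$.

\subsection{Performance analysis}
The two theorems of this subsection are \cite[Theorems 4.1 and 4.2]{CFT24}.

\begin{theorem}[False alarm control]\label{thm:fa}
If $\gamma>1$ and $A=\log\gamma$, then $(\tilde S,\tilde T)\in\Delta(\gamma)$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:fa}.
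\end{IEEEproof}

For the delay, we make the same three assumptions as \cite{CFT24}:\footnote{Under \eqref{as:2}, there is a $\delta>0$ such that every increment exceeds $\delta$ with conditional probability at least $\delta$. A run of $\lceil A/\delta\rceil$ such increments forces an alarm, so $\tilde T<\infty$ almost surely. Theorem \ref{thm:main} is therefore unaffected if policies are required to stop.}
\begin{align}
&\cA\cap\cU\ne\emptyset,\label{as:1}\\
&\cJ_\infty^E:=\bE_\infty[-\xi_1^E]\in(0,\infty)\qquad\text{for every }E\in\cU,\label{as:2}\\
&\cJ_0^E:=\bE_0[\xi_1^E]\in(0,\infty)\qquad\text{for every }E\in\cA\cap\cU.\label{as:3}
\end{align}
We write $\cJ_*:=\min_{E\in\cA\cap\cU}\cJ_0^E$.

\begin{theorem}[Asymptotic upper bound on detection delay]\label{thm:ub}
Under \eqref{as:1}--\eqref{as:3},
\begin{align}
D^\sfG(\tilde S,\tilde T)\le\frac{A}{\cJ_*}+o(A)\qquad\text{as }A\to\infty.
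\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:ub}.
\end{IEEEproof}

\begin{remark}\label{rem:age}
The proof of \cite[Lemma E.1]{CFT24} treats the delay as independent of $\cF_\nu^{\tilde S}(\sfG)$ when $\tilde S_\nu\notin\cA$. However, this $\sigma$-algebra records the last time at which an affected unit was sampled. With two units, one of them affected, it thus determines for how many steps the other has been sampled, and the law of $Y_\nu$ depends on this number. Lemmas \ref{lem:walk} and \ref{lem:start} below control $Y_\nu$ whatever the number is.
\end{remark}

\subsection{Asymptotic optimality}
With $A=\log\gamma$, the \textit{asymptotic relative efficiency} of the policy is
\begin{align}\label{eq:are}
{\sf ARE}^\sfG(\tilde S,\tilde T):=\limsup_{\gamma\to\infty}\frac{D^\sfG(\tilde S,\tilde T)}{\inf_{(S,T)\in\Delta(\gamma)}D^\sfG(S,T)},
\end{align}
and the policy is \textit{asymptotically optimal under $\sfG$} if the ratio in \eqref{eq:are} tends to $1$. We now obtain \cite[Theorem 4.3]{CFT24}, without its second-moment assumption.

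\begin{theorem}[Main theorem]\label{thm:main}
Suppose that $\cI_*<\infty$ and that \eqref{as:1}--\eqref{as:3} hold.
\begin{itemize}
\item[(i)] We have
\begin{align}
{\sf ARE}^\sfG(\tilde S,\tilde T)\le\frac{\cI_*}{\cJ_*}=\frac{\max_{E\in\cA}\cI^E}{\min_{E\in\cA\cap\cU}\cJ_0^E}.
\end{align}
\item[(ii)] If, moreover, $|\cG^E|=1$ for every $E\in\cA\cap\cU$ and $\max_{E\in\cA}\cI^E=\min_{E\in\cA\cap\cU}\cI^E$, then $(\tilde S,\tilde T)$ is asymptotically optimal under $\sfG$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
For (i), divide the bound of Theorem \ref{thm:ub} by that of Theorem \ref{thm:lb}. In (ii), every affected unit has $\sfH^E=\sfG^E$, hence $\cJ_0^E=\cI^E$, and so $\cJ_*=\cI_*$. The ratio in \eqref{eq:are} then has upper limit at most $1$ by (i), and it is at least $1$ by Theorem \ref{thm:fa}.
\end{IEEEproof}

\section{Concluding Remarks and Future Directions}\label{sec:conc}
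We have derived the first-order theory of the Round Robin CUSUM policy from first moments alone. Inequality \eqref{eq:lb} uses only the choice $B_0=\Omega$ in \eqref{eq:D}, so it also holds for Pollak's criterion, $\sup_\nu\bE_\nu[T-\nu\,|\,T>\nu]$.

We have not considered \cite[Proposition 2]{CFT24}, a refinement not used in the main theorem, which replaces the $o(A)$ term by a constant under a second-moment condition. In view of Remark \ref{rem:age}, a natural route to it would be to improve $o(A)$ to $O(1)$ in Lemma \ref{lem:walk}.

\appendices

\section{Two Useful Lemmas}

The first lemma is Wald's identity under adaptive sampling.

\begin{lemma}\label{lem:wald}
Let $(S,T)$ be a policy, and let $B\in\cF_\nu^S$ satisfy $B\subseteq\{T>\nu\}$ and $\bE_\nu[T-\nu\,|\,B]<\infty$. For each $E\in\cK_m$, let $g^E$ be a $\sfG^E$-integrable function with mean $\mu^E$. Then
\begin{align}
\bE_\nu\Big[\sum_{t=\nu+1}^Tg^{S_t}(X_t^{S_t})\,\Big|\,B\Big]=\bE_\nu\Big[\sum_{t=\nu+1}^T\mu^{S_t}\,\Big|\,B\Big].
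\end{align}
\end{lemma}
\begin{IEEEproof}
For $t>\nu$, the event $B\cap\{T\ge t,\,S_t=E\}$ lies in $\cF_{t-1}^S$, so it is independent of $X_t\sim\sfG$. Sum over $t$ and $E$. The same computation with $|g^E|$ shows that the sum converges absolutely.
\end{IEEEproof}

The second lemma says that a log-likelihood ratio walk that has stayed in $(0,A)$ under the pre-change law is low on average, however long it has stayed.

\begin{lemma}\label{lem:walk}
Let $\{W_n\}$ be a random walk with $W_0=0$ and i.i.d.\ real increments, such that $\sfE[e^{W_1}]=1$ and $\sfP(W_1=0)<1$. Let $\tau:=\inf\{n\in\bN:W_n\notin(0,A)\}$. Then
\begin{align}\label{eq:walk}
\sup_{n\ge0}\ \sfE[W_n\,|\,\tau>n]=o(A)\qquad\text{as }A\to\infty.
\end{align}
\end{lemma}
\begin{IEEEproof}
\textit{Tilting.} The function $\phi(u):=\sfE[e^{uW_1}]$ is strictly convex on $[0,1]$ with $\phi(0)=\phi(1)=1$, so it has a minimizer $\theta\in(0,1)$. Let $\sfQ$ be the law with density $e^{\theta W_n}/\phi(\theta)^n$ on the first $n$ steps. Under $\sfQ$, the increments are i.i.d.\ with mean $\phi'(\theta)/\phi(\theta)=0$ and variance $\phi''(\theta)/\phi(\theta)\in(0,\infty)$. By Jensen's inequality, for every $r>0$,
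\begin{align}\label{eq:tilt}
e^{\theta\,\sfE[W_n|\tau>n]}\le\sfE\big[e^{\theta W_n}\,\big|\,\tau>n\big]
=\frac{\sfQ(\tau>n)}{\sfE_\sfQ[e^{-\theta W_n};\tau>n]}
\le\frac{e^{2\theta r}}{\sfQ(W_n\le2r\,|\,\tau>n)}.
\end{align}
We bound the last denominator from below by steering the walk into $(0,2r]$.

\textit{Two kinds of blocks.} By the central limit theorem, $\sfQ(W_b>\sqrt b)$ and $\sfQ(W_b<-\sqrt b)$ both exceed $1/b$ for all large $b\in\bN$. Fix such a $b$. Any $b$ numbers with a positive sum have a cyclic shift whose partial sums are all positive: start just after the last minimum of the partial sums, the empty sum included. The $b$ cyclic shifts of the increments have the same law, so
\begin{align}
\sfQ\big(W_1,\dots,W_b>0,\ W_b>\sqrt b\big)\ge\frac1b\,\sfQ\big(W_b>\sqrt b\big)>b^{-2},
\end{align}
and likewise for $-W$. Hence there is an $r$, depending on $b$ but not on $A$, for which each of the events
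\begin{align}
\textit{up}:\ \{0<W_j\le r\ \ \forall j\in[b]\},\qquad
\textit{down}:\ \{-r\le W_j<0\ \ \forall j\in[b],\ W_b<-\sqrt b\}
\end{align}
has $\sfQ$-probability at least $b^{-2}$.

\textit{Steering.} Let $A>2r$, $N:=\lceil A/\sqrt b\rceil$, and $s:=(n-Nb)^+$. On $\{\tau>s\}$, divide the $Nb$ steps after time $s$ into $N$ blocks of length $b$. Require the increments of a block to be of type \textit{up} if the block starts at height at most $r$, and of type \textit{down} otherwise. Given the first $s$ steps, all $N$ requirements are met with probability at least $b^{-2N}$.

Suppose they are met. An \textit{up} block stays in $(0,2r]$, and a \textit{down} block stays positive and below its starting height. Thus the walk remains in $(0,A)$, and once a block starts at height at most $2r$, the walk remains in $(0,2r]$ until time $s+Nb$. Some block does start that low, since otherwise the walk would descend by more than $N\sqrt b\ge A$. Now either $n=s+Nb$, or $n<Nb$ and the first block starts from $W_0=0$. In both cases, $\tau>n$ and $W_n\le2r$. Therefore,
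\begin{align}
\sfQ(W_n\le2r,\ \tau>n)\ge b^{-2N}\,\sfQ(\tau>s)\ge b^{-2N}\,\sfQ(\tau>n).
\end{align}
By \eqref{eq:tilt}, for every $n$,
\begin{align}
\sfE[W_n\,|\,\tau>n]\le2r+\frac{2\log b}{\theta}\Big\lceil\frac A{\sqrt b}\Big\rceil.
\end{align}
Divide by $A$, let $A\to\infty$, and then let $b\to\infty$.
\end{IEEEproof}

\section{Proof of Universal Lower Bound}\label{app:lb}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lb}]
We may assume that $D:=D^\sfG(S,T)$ is finite. The measures $\bP_\nu$ and $\bP_\infty$ agree on $\cF_\nu^S$. Fix $\nu$ with $\bP_\infty(T>\nu)>0$. For $n>\nu$, the likelihood ratio of $\bP_\nu$ to $\bP_\infty$ on $\cF_n^S$ is $e^{Z_n}$, where $Z_n:=\sum_{t=\nu+1}^n\lambda_t^{S_t}$. By \eqref{eq:D} and Lemma \ref{lem:wald},
\begin{align}
\bE_\nu[T-\nu\,|\,T>\nu]\le D\qquad\text{and}\qquad\bE_\nu[Z_T\,|\,T>\nu]\le\cI_*D.
\end{align}
In particular, $T$ is finite under $\bP_\nu$. Changing measure on each event $\{T=n\}$ and applying Jensen's inequality, we get
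\begin{align}
\bE_\infty\big[e^{-\epsilon(T-\nu)};\,\nu<T<\infty\big]
=\bE_\nu\big[e^{-Z_T-\epsilon(T-\nu)};\,T>\nu\big]
\ge e^{-(\cI_*+\epsilon)D}\,\bP_\infty(T>\nu).
\end{align}
This is trivially true when $\bP_\infty(T>\nu)=0$. Now sum over $\nu\ge0$. The left-hand sides add up to at most $\sum_{k\ge1}e^{-\epsilon k}\le1/\epsilon$, and the right-hand sides to $e^{-(\cI_*+\epsilon)D}\,\bE_\infty[T]$.
\end{IEEEproof}

\section{Proof of False Alarm Control}\label{app:fa}

We use the standard martingale argument for the Shiryaev--Roberts statistic (see, e.g., \cite{Tart14}).

\begin{IEEEproof}[Proof of Theorem \ref{thm:fa}]
Let $V_0:=0$ and $V_n:=e^{Y_n}$ for $n\in\bN$. Then $V_n\le(V_{n-1}+1)\exp\{\xi_n^{\tilde S_n}\}$, and under $\bP_\infty$ the last factor has conditional mean $1$ given $\cF_{n-1}^{\tilde S}$. Thus $V_n-n$ is a supermartingale, and
\begin{align}
e^A\,\bP_\infty(\tilde T\le n)\le\bE_\infty[V_{\tilde T\wedge n}]\le\bE_\infty[\tilde T\wedge n].
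\end{align}
If $\tilde T$ is almost surely finite, letting $n\to\infty$ gives $\bE_\infty[\tilde T]\ge e^A$. Otherwise, $\bE_\infty[\tilde T]=\infty$.
\end{IEEEproof}

\section{Proof of Asymptotic Upper Bound on Detection Delay}\label{app:ub}

In this appendix, we write $(S,T)$ for $(\tilde S,\tilde T)$ and $\xi_t$ for $\xi_t^{S_t}$. Set
\begin{align}
\alpha_A:=\min_{E\in\cA\cap\cU}\bE_0\big[\xi_1^E\wedge\sqrt A\big],\qquad
\beta_A:=\min_{E\in\cU}\bE_\infty\big[(-\xi_1^E)\wedge\sqrt A\big],\qquad
R_\nu:=Y_\nu^+\,\one\{S_{\nu+1}\notin\cA\}.
\end{align}
By dominated convergence, $\alpha_A\to\cJ_*>0$ and $\beta_A\to\min_{E\in\cU}\cJ_\infty^E>0$ as $A\to\infty$. We take $A$ large enough that both are positive.

\subsection{After the change}

\begin{lemma}\label{lem:after}
There is a constant $C$, independent of $A$ and $\nu$, such that for every $B\in\cF_\nu^S$ with $B\subseteq\{T>\nu\}$,
\begin{align}\label{eq:after}
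\bE_\nu[T-\nu\,|\,B]\le\frac{A+\sqrt A}{\alpha_A}+\frac{\bE_\nu[R_\nu\,|\,B]+C\sqrt A}{\beta_A}.
\end{align}
\end{lemma}
\begin{IEEEproof}
Fix $n>\nu$ and work on $B$. Cut the sequence of times $\nu+1,\dots,T\wedge n$ after every $t$ with $Y_t\le0$. Call the non-empty pieces \textit{visits}, and let $M$ be their number. During a visit a single unit is sampled, and $Y_t$ equals $y$ plus the sum of the increments of the visit so far. Here $y=Y_\nu^+<A$ for the first visit and $y=0$ for the others. It follows that
\begin{itemize}
\item the increments of any visit, its final increment excluded, have a sum in $[-y,A)$;
\item the increments of any visit other than the last have a sum of at most $0$.
\end{itemize}
Consequently, on every path,
\begin{align}
\sum_{t=\nu+1}^{T\wedge n}\big(\xi_t\wedge\sqrt A\big)\,\one\{S_t\in\cA\}&\le A+\sqrt A,\label{eq:aff}\\
\sum_{t=\nu+1}^{T\wedge n}\big((-\xi_t)\wedge\sqrt A\big)\,\one\{S_t\notin\cA\}&\le R_\nu+M\sqrt A.\label{eq:unaff}
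\end{align}

To bound $M$, fix an affected unit $E$, and let $q$ be the $\bP_0$-probability that $\xi_1^E+\dots+\xi_j^E>0$ for all $j\in\bN$. By \eqref{as:3} and the strong law of large numbers, this walk attains its minimum for a last time. Any given time is that last time with probability at most $q$, so $q>0$. Visits $2,\dots,1+k|\cU|$ include $k$ visits to $E$, each started from $y=0$. Given the past, each of these is the last visit with probability at least $q$. Hence $\bP_\nu(M>1+k|\cU|\,|\,B)\le(1-q)^k$ for $k\ge0$, and
\begin{align}
\bE_\nu[M\,|\,B]\le C:=1+|\cU|/q.
\end{align}

Finally, divide \eqref{eq:aff} by $\alpha_A$ and \eqref{eq:unaff} by $\beta_A$, and add. Since $\sfG^E=\sfF^E$ for unaffected units, the $t$-th summand has mean at least $1$ whichever unit is sampled. By Lemma \ref{lem:wald}, $\bE_\nu[(T\wedge n)-\nu\,|\,B]$ is at most the right-hand side of \eqref{eq:after}. Let $n\to\infty$.
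\end{IEEEproof}

\subsection{At the change point}

By \eqref{as:2}, Lemma \ref{lem:walk} applies under $\bP_\infty$ to the walk with increments $\{\xi_t^E\}$, for each $E\in\cU$. Let $\eta(A)=o(A)$ be the largest of the corresponding suprema in \eqref{eq:walk}.

\begin{lemma}\label{lem:start}
If $B=B_0\cap\{T>\nu\}$ with $B_0\in\cF_\nu^S(\sfG)$, then $\bE_\nu[R_\nu\,|\,B]\le\eta(A)$.
\end{lemma}
\begin{IEEEproof}
Let $O_t:=(S_t,X_t^{S_t})$ if $S_t\in\cA$, and $O_t:=S_t$ otherwise. As $\cF_\nu^S(\sfG)\subseteq\sigma(O_1,\dots,O_\nu)$, we can write $B_0=\{(O_1,\dots,O_\nu)\in\Gamma\}$ for a measurable set $\Gamma$. Partition $B\cap\{R_\nu>0\}$ according to the last time $s\in\{0,\dots,\nu-1\}$ with $Y_s\le0$ and the unit $E\in\cU\setminus\cA$ sampled since then. The parts are the events $B_{s,E}\cap C_{s,E}$, where
\begin{align}
B_{s,E}&:=\big\{T>s,\ Y_s\le0,\ S_{s+1}=E,\ (O_1,\dots,O_s,E,\dots,E)\in\Gamma\big\}\in\cF_s^S,\\
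C_{s,E}&:=\big\{\xi_{s+1}^E+\dots+\xi_t^E\in(0,A)\ \text{ for all }s<t\le\nu\big\}.
\end{align}
On such a part, $R_\nu=\xi_{s+1}^E+\dots+\xi_\nu^E$. This sum and $C_{s,E}$ depend only on $X_{s+1},\dots,X_\nu$, which have law $\sfF$ and are independent of $\cF_s^S$. Therefore,
\begin{align}
\bE_\nu\big[R_\nu;\,B_{s,E}\cap C_{s,E}\big]\le\eta(A)\,\bP_\nu\big(B_{s,E}\cap C_{s,E}\big).
\end{align}
Summing over $s$ and $E$ gives $\bE_\nu[R_\nu;B]\le\eta(A)\,\bP_\nu(B)$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:ub}}
\begin{IEEEproof}
By \eqref{eq:D} and Lemmas \ref{lem:after} and \ref{lem:start},
\begin{align}
D^\sfG(S,T)\le\frac{A+\sqrt A}{\alpha_A}+\frac{\eta(A)+C\sqrt A}{\beta_A}=\frac A{\cJ_*}+o(A).
\end{align}
\end{IEEEproof}

\end{document}
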